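\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cS}{\mathcal S}
\newcommand{\HW}{\mathcal{HW}_N}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\chirp}{\mathcal V_{\mathrm{BC}}}
\newcommand{\bssc}{\mathcal V_{\mathrm{BSSC}}}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\newcommand{\bD}{\mathbf D}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}\newcommand{\bY}{\mathbf Y}
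\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}\newcommand{\bp}{\mathbf p}
\newcommand{\bt}{\mathbf t}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}\newcommand{\bo}{\mathbf 0}

\title{\textbf{Binary Subspace Chirps and Stabilizer States:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the structure theorem of Pllaha,
Tirkkonen, and Calderbank for Binary Subspace Chirps (BSSCs): these vectors
form the common eigenbases of explicit maximal sets of commuting Pauli
matrices, and they are exactly the stabilizer states. One direction is a change
of summation variable. For the other, we observe that the commutation relations
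of any commuting set of Pauli matrices are already the eigenvector conditions
of a basis of BSSCs. No structure theory of the symplectic group, the Clifford
group, or Lagrangian subspaces is assumed. The size
$2^m\prod_{k=1}^m(2^k+1)$ of the codebook and its minimum chordal distance
$1/\sqrt2$ each follow in a few lines.
\end{abstract}

\section{Introduction}

Deterministic compressed sensing and random access both call for large
codebooks of well separated complex lines that can be decoded quickly. In
$N=2^m$ dimensions a standard choice is the codebook of Binary Chirps
(BCs)~\cite{HCS08}, whose entries are powers of $i$ with a quadratic exponent.
Binary Subspace Chirps (BSSCs)~\cite{TC19} enlarge this codebook by letting the
chirp live on any affine subspace of $\F_2^m$.

Pllaha, Tirkkonen, and Calderbank~\cite[Thm.~1]{PTC21} showed that the BSSCs
with a given subspace and a given symmetric matrix form the common eigenbasis
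of an explicit maximal stabilizer. They also showed that BSSCs and stabilizer
states coincide, and that the codebook is asymptotically about $2.384$ times as
large as that of BCs with no loss in minimum
distance~\cite[Cors.~1--3, Prop.~1]{PTC21}. Their proof carries a stabilizer
through three Clifford factors, using the homomorphism from the Clifford group
to the symplectic group and the known images of the factors. That every
stabilizer state arises is deduced by counting, with the help of the Bruhat
decomposition and the number of Lagrangian subspaces.

The description of stabilizer states by quadratic phases goes back to Dehaene
and De Moor~\cite[Thm.~5]{DM03}. They reduce a generator matrix to a normal
form, keep track of the signs, and check three types of generators. Van den
Nest~\cite{VdN10} argues by induction on the gates of a circuit that prepares
the state. Versions for abelian groups are in~\cite[Thm.~3.4]{BV16}
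and~\cite[Thm.~1.4]{Nic24}. The shortest treatment known to us is that of
Castro-Silva et al.~\cite[Sec.~2]{CBADG26}, which together with~\cite{Nic24} is
the closest to ours. It combines a computation for an explicit quadratic state
with two separate inputs. The first is the normal form of Lagrangian subspaces,
left there as an exercise. The second is the fact that the states attached to
one Lagrangian subspace are Pauli translates of one another.

Our proof needs neither input. We compute how an arbitrary Pauli matrix acts on
all $N$ chirps with given matrices $\bH$ and $\bS$ (Lemma~\ref{L-shift}). The
formula shows at once that the chirps are orthonormal, that the Pauli matrices
they diagonalize are given by the linear equation $\bH\T\by=\bS\bu$, and that
there are no other common eigenvectors. Conversely, the commutation relations
of any commuting set can be written as $\bH\T\by=(\bY\T\bH)\bu$, which is the
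same equation. This step uses no maximality, dimension count, orthogonal
complement, or signs.

The statements are known, and the contribution is the shorter route to them.
Lemma~\ref{L-shift} is the \emph{shift and multiply} computation used for
decoding in~\cite{HCS08} and~\cite[Sec.~5]{PTC21}, carried out for all Pauli
matrices. The equation $\bH\T\by=\bS\bu$ appears without coordinates
in~\cite[Eq.~(1.11)]{Nic24}, and a product of the type $\bY\T\bH$ occurs within
the reduction of~\cite{DM03}.

Section~\ref{Sec-Prelim} contains definitions only. Section~\ref{Sec-BSSC}
proves the theorem and derives the parameters of the codebook.

\subsection{Conventions}
Throughout, $m\ge1$ and $N=2^m$. Vectors are columns, and
$\{\be_\ba\mid\ba\in\F_2^m\}$ is the standard basis of $\C^N$. We write
$\GL(m;2)$ and $\Sym(r;2)$ for the invertible and the symmetric binary matrices
of the indicated size, and $\dagger$ for the conjugate transpose. In a stacked
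vector $\col{\bv}{\bc}\in\F_2^m$ the blocks have lengths $r$ and $m-r$. Either
block may be empty.

\section{Preliminaries}\label{Sec-Prelim}

\subsection{Schubert Cells}\label{S-SC}
An $r$-dimensional subspace of $\F_2^m$ is the column space of a unique
$m\times r$ \emph{echelon matrix} $\bH$. This means that there are
\emph{pivots} $i_1<\dots<i_r$ such that rows $i_1,\dots,i_r$ of $\bH$ form
$\bI_r$ and column $j$ vanishes above row $i_j$. The other
$(m-i_j)-(r-j)$ entries of column $j$ are free. The echelon matrices with given
pivots form a \emph{Schubert cell}. Appending to $\bH$ the columns of $\bI_m$
whose indices are not pivots gives a matrix $\bP_\bH\in\GL(m;2)$. We use
echelon matrices only to name each subspace once.

\subsection{The Heisenberg-Weyl Group}
For $\bx,\by\in\F_2^m$ define a unitary matrix by
\begin{equation}\label{e-D}
 \bD(\bx,\by)\be_\ba=(-1)^{\by\T\ba}\be_{\ba+\bx}.
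\end{equation}
Then $\bD(\bx,\by)\bD(\bx',\by')=(-1)^{\by\T\bx'}\bD(\bx+\bx',\by+\by')$, so
the \emph{Pauli matrices} $i^k\bD(\bx,\by)$ form a group $\HW$. We call
$(\bx,\by)$ the \emph{label} of $i^k\bD(\bx,\by)$. The eigenvectors of a Pauli
matrix depend only on its label, and two Pauli matrices commute iff their
labels satisfy
\begin{equation}\label{e-comm}
 \bx\T\by'=\by\T\bx'.
\end{equation}

A \emph{maximal stabilizer} is a commutative subgroup $\cS\subset\HW$ of order
$N$ with $-\bI_N\notin\cS$. Its only scalar matrix is $\bI_N$, so its elements
have $N$ distinct labels. A \emph{stabilizer state} is a line spanned by a
nonzero vector that is fixed by some maximal stabilizer. A \emph{Clifford
matrix} is a unitary matrix that normalizes $\HW$.

\section{Binary Subspace Chirps}\label{Sec-BSSC}

Fix a \emph{rank} $0\le r\le m$ and matrices $\bP\in\GL(m;2)$ and
$\bS\in\Sym(r;2)$. Let $\bH$ consist of the first $r$ columns of $\bP$. Put
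$q(\bv)=\bv\T\bS\bv \bmod 4$, where binary entries are read as the integers $0$
and $1$. Since $\bS$ is symmetric, for integer vectors we have
\begin{equation}\label{e-q}
 q(\bv+\bu)=q(\bv)+q(\bu)+2\bv\T\bS\bu \pmod 4 .
\end{equation}
Taking $\bu$ with even entries shows that $q(\bv)$ depends only on $\bv$ modulo
$2$. Hence \eqref{e-q} holds on $\F_2^r$ as well.

For $\bb\in\F_2^r$ and $\bc\in\F_2^{m-r}$ define the unit vector
\begin{equation}\label{e-bssc}
 \bw_{\bb,\bc}=\frac1{\sqrt{2^r}}\sum_{\bv\in\F_2^r}
 i^{q(\bv)}(-1)^{\bb\T\bv}\,\be_{\bP\col{\bv}{\bc}} .
\end{equation}
The \emph{binary subspace chirps} are the vectors \eqref{e-bssc} for which
$\bH$ is an echelon matrix and $\bP=\bP_\bH$. The lines they span form the
codebook $\bssc$, and those of rank $m$ form the codebook $\chirp$ of binary
chirps.

\begin{rem}\label{R-G}
Let $\bG$ be the matrix whose column $\col{\bb}{\bc}$ is $\bw_{\bb,\bc}$. By
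\eqref{e-bssc}, $\bG$ applies the Hadamard transform to the first $r$ bits,
multiplies by the phases $i^{q(\bv)}$, and then sends $\be_\ba$ to
$\be_{\bP\ba}$. It is therefore the matrix $\bG_{\mathbf F}$
of~\cite[Sec.~4.1]{PTC21}. The chirps of~\cite{PTC21} carry an extra sign
$(-1)^{\bc\T\bc}$, which does not change the lines.
\end{rem}

\subsection{Algebraic Structure of BSSCs}

Up to phases, a Pauli matrix permutes the vectors \eqref{e-bssc} by translating
their index.

\begin{lem}\label{L-shift}
Given $\bx,\by\in\F_2^m$, write $\bx=\bP\col{\bu}{\bt}$ and
$\bP\T\by=\col{\bp}{\bz}$. Then
\begin{equation}\label{e-shift}
 \bD(\bx,\by)\,\bw_{\bb,\bc}
 =i^{q(\bu)}(-1)^{\bu\T(\bb+\bp)+\bz\T\bc}\;\bw_{\bb+\bp+\bS\bu,\;\bc+\bt}.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{e-D} the left-hand side is
\[
 \frac{(-1)^{\bz\T\bc}}{\sqrt{2^r}}\sum_{\bv\in\F_2^r}
 i^{q(\bv)}(-1)^{(\bb+\bp)\T\bv}\,\be_{\bP\col{\bv+\bu}{\bc+\bt}} .
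\]
Replace $\bv$ by $\bv+\bu$ and apply \eqref{e-q}.
\end{proof}

The index stays in place iff $\bt=\bo$ and $\bp=\bS\bu$. Since $\bp=\bH\T\by$,
this says that $(\bx,\by)$ belongs to
\begin{equation}\label{e-L}
 L(\bH,\bS):=\{(\bH\bu,\by)\mid \bu\in\F_2^r,\ \by\in\F_2^m,\
 \bH\T\by=\bS\bu\}.
\end{equation}
This set has $N$ elements, one for each $\col{\bu}{\bz}\in\F_2^m$, namely
\begin{equation}\label{e-param}
 \bx=\bP\col{\bu}{\bo},\qquad \by=\bP^{-\mathsf T}\col{\bS\bu}{\bz}.
\end{equation}

\begin{theo}\label{T-main}
\leavevmode
\begin{enumerate}
\item[\rm(a)] For any $r,\bP,\bS$, the vectors $\bw_{\bb,\bc}$ form an
orthonormal basis of $\C^N$. Their nonzero multiples are exactly the common
eigenvectors of the Pauli matrices with labels in $L(\bH,\bS)$. Any other Pauli
matrix sends each $\bw_{\bb,\bc}$ to a vector orthogonal to it.
\item[\rm(b)] The labels of any set of commuting Pauli matrices lie in
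$L(\bH,\bS)$ for some echelon matrix $\bH$ and some symmetric matrix $\bS$.
\end{enumerate}
\end{theo}
\begin{proof}
(a) For the label \eqref{e-param}, Lemma~\ref{L-shift} reads
\begin{equation}\label{e-eig}
 \bD(\bx,\by)\,\bw_{\bb,\bc}
 =i^{-q(\bu)}(-1)^{\bu\T\bb+\bz\T\bc}\,\bw_{\bb,\bc}.
\end{equation}
Here $\bu$ and $\bz$ are arbitrary, so any two of the $N$ unit vectors
$\bw_{\bb,\bc}$ have different eigenvalues for one of these unitary matrices.
Hence they form an orthonormal basis, and a linear combination with two or more
nonzero coefficients is not a common eigenvector. A label outside $L(\bH,\bS)$
changes the index in \eqref{e-shift}, which gives the last claim.

(b) Let $C$ be the linear span of the labels. By bilinearity, \eqref{e-comm}
holds for any two elements of $C$. Let $\bH=[\bh_1\cdots\bh_r]$ be the echelon
matrix of the subspace $\{\bx\mid(\bx,\by)\in C\text{ for some }\by\}$. Choose
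$\bY=[\by_1\cdots\by_r]$ with $(\bh_j,\by_j)\in C$, and put $\bS=\bY\T\bH$.
Every element of $C$ has the form $(\bH\bu,\by)$, and its $r$ relations
\eqref{e-comm} with the $(\bh_j,\by_j)$ read
\[
 \bH\T\by=\bY\T\bH\bu=\bS\bu .
\]
For the elements $(\bh_j,\by_j)$ themselves this gives $\bH\T\bY=\bS$, that is,
$\bS\T=\bS$. Thus $C\subseteq L(\bH,\bS)$.
\end{proof}

\begin{rem}
By \eqref{e-param}, $L(\bH,\bS)$ is the row space of
\[
 \left[\;\begin{pmatrix}\bI_r&\bo\\\bo&\bo\end{pmatrix}\bP\T\;\middle|\;
 \begin{pmatrix}\bS&\bo\\\bo&\bI_{m-r}\end{pmatrix}\bP^{-1}\right].
\]
This is the matrix that defines the stabilizer in~\cite[Thm.~1]{PTC21}. In view
of Remark~\ref{R-G}, part (a) contains that theorem, for every rank, invertible
matrix, and symmetric matrix.
\end{rem}

\begin{exa}
The commuting matrices $\sigma_x\otimes\sigma_y\otimes\sigma_z=i\bD(110,011)$
and $\sigma_z\otimes\bI_2\otimes\sigma_x=\bD(001,100)$ give
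\[
 \bH=\begin{bmatrix}1&0\\1&0\\0&1\end{bmatrix},\qquad
 \bY=\begin{bmatrix}0&1\\1&0\\1&0\end{bmatrix},\qquad
 \bS=\bY\T\bH=\begin{bmatrix}1&1\\1&0\end{bmatrix}.
\]
The first of the eight resulting BSSCs is
$\frac12(\be_{000}+\be_{001}+i\be_{110}-i\be_{111})$, and both matrices fix it.
There was no need to extend the pair to a maximal stabilizer.
\end{exa}

\begin{cor}\label{C-size}
Different parameters $(\bH,\bS,\bb,\bc)$, with $\bH$ an echelon matrix, give
different lines. Moreover
\[
 |\bssc|=2^m\prod_{k=1}^m(2^k+1),\qquad |\chirp|=2^{m(m+3)/2},
\]
and the ratio $|\bssc|/|\chirp|=\prod_{k=1}^m(1+2^{-k})$ tends to
$2.384\ldots$ as $m\to\infty$.
\end{cor}
\begin{proof}
By Theorem~\ref{T-main}(a), $L(\bH,\bS)$ is the set of labels of the Pauli
matrices that preserve the line of $\bw_{\bb,\bc}$. By \eqref{e-L}, this set
determines the column space of $\bH$, hence $\bH$, and then $\bS$.
Orthogonality determines $\bb$ and $\bc$.

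Now fix the pivots. Column $j$ of $\bH$ has $(m-i_j)-(r-j)$ free entries, and
column $j$ of $\bS$ has $r-j+1$ entries on or below the diagonal. Together they
contribute $m-i_j+1$ bits. The number of pairs $(\bH,\bS)$ is therefore
\[
 \sum_{\mathcal I\subseteq\{1,\dots,m\}}\ \prod_{\ell\in\mathcal I}2^{m-\ell+1}
 =\prod_{k=1}^m(1+2^k).
\]
Each pair gives $2^m$ lines, and the BCs come from the term
$\mathcal I=\{1,\dots,m\}$.
\end{proof}

A count of Lagrangian subspaces by cells, in the same spirit, can be found
in~\cite[Prop.~8]{Wir08}. The next corollary does not depend on the count.

\begin{cor}\label{C-states}
The codebook $\bssc$ is the set of all stabilizer states. A maximal stabilizer
$\cS$ fixes exactly one of them, and that state has rank $r$ iff $\cS$ contains
exactly $2^{m-r}$ diagonal matrices.
\end{cor}
\begin{proof}
The eigenvalues in \eqref{e-eig} are powers of $i$. So the group of Pauli
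matrices that fix $\bw_{\bb,\bc}$ has one element for each label in
$L(\bH,\bS)$, and by Theorem~\ref{T-main}(a) it has no others. It is
commutative, being diagonal in a common basis, and it omits $-\bI_N$. Thus it
is a maximal stabilizer.

Conversely, by Theorem~\ref{T-main}(b) the $N$ labels of a maximal stabilizer
$\cS$ fill some $L(\bH,\bS)$. By part (a), its common eigenvectors are the
multiples of the $N$ corresponding BSSCs. Their eigenvalues give $N$ distinct
characters of the abelian group $\cS$ of order $N$, so exactly one of these
characters is trivial. Finally, the diagonal elements of $\cS$ are those with
$\bu=\bo$ in \eqref{e-param}, and there are $2^{m-r}$ of them.
\end{proof}

\begin{rem}
The description by Clifford matrices also follows. In matrix form,
\eqref{e-shift} is
\[
 \bG^\dagger\bD(\bx,\by)\bG=i^{q(\bu)}(-1)^{\bu\T\bp}\,
 \bD\!\left(\col{\bp+\bS\bu}{\bt},\col{\bu}{\bz}\right),
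\]
so $\bG$ is a Clifford matrix and
$\bw_{\bb,\bc}=\bG\bD(\col{\bb}{\bc},\bo)\be_\bo$. Conversely, for any Clifford
matrix $\bU$, the vector $\bU\be_\bo$ is fixed by the maximal stabilizer
$\{\bU\bD(\bo,\by)\bU^\dagger\mid\by\in\F_2^m\}$. Hence $\bssc$ is the Clifford
orbit of the line of $\be_\bo$, which is the other usual definition of the set
of stabilizer states.
\end{rem}

\subsection{BSSCs as Grassmannian Line Codebooks}

The \emph{chordal distance} between the lines of unit vectors $\bw_1,\bw_2$ is
$(1-|\bw_1^\dagger\bw_2|^2)^{1/2}$. Inner products of stabilizer states are
well understood~\cite{AG04,GMC17}. In~\cite{PTC21} they are bounded by way of
coordinate-wise products of BSSCs and the known inner products of BCs. Here a
single Pauli matrix suffices. It is chosen as in the study of neighboring
states in~\cite[Sec.~2]{CBADG26}.

\begin{prop}
Both $\bssc$ and $\chirp$ have minimum chordal distance $1/\sqrt2$.
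\end{prop}
\begin{proof}
Let $\bw_1,\bw_2$ be BSSCs on different lines, with label sets $L_1,L_2$ as in
\eqref{e-L}. If $L_1=L_2$, they are orthogonal by Theorem~\ref{T-main}(a).
Otherwise, since $|L_1|=|L_2|$, some Pauli matrix $\bD$ has its label in
$L_1\setminus L_2$. By the same theorem, $\bw_1$ is an eigenvector of the
unitary matrix $\bD$, while $\bw_2$ and $\bD\bw_2$ are orthonormal. Bessel's
inequality gives
\[
 1\ge|\bw_1^\dagger\bw_2|^2+|\bw_1^\dagger\bD\bw_2|^2
 =2\,|\bw_1^\dagger\bw_2|^2 .
\]
Equality holds for the two BCs with $\bb=\bo$ and symmetric matrices $\bo$ and
$\mathrm{diag}(1,0,\dots,0)$, whose inner product is $(1+i)/2$.
\end{proof}

\section{Conclusions}

The equation $\bH\T\by=\bS\bu$ says both that a Pauli matrix preserves the line
of a chirp and that it commutes with $r$ chosen Pauli matrices. Reading it in
these two ways proves the structure theorem for BSSCs and its converse. The
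parametrization of maximal stabilizers, the uniqueness of their fixed lines,
and the number of stabilizer states, which serve as inputs to earlier proofs,
are obtained here as consequences.

\end{document}
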